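# How well can balls be collected from a conveyor belt?

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the approximability of collecting $n$ moving balls by identical robots that run on straight track-lines through the origin. We show that the standard covering algorithms are optimal or nearly optimal even on a conveyor belt, where all balls have one common velocity whose length is the maximum speed of the robots.

The maximum number of balls collected by $k$ robots, with $k$ part of the input, can be approximated within $1-1/e$, and every better constant is NP-hard. The minimum number of robots, when any number may share a track-line, can be approximated within $1+\ln n$. It is NP-hard to approximate within any constant, and it cannot be approximated within $(\log n)^{1-\varepsilon}$ unless NP has randomized quasi-polynomial time algorithms. These results hold whether the track-lines are given or chosen freely. The threshold $1-1/e$ also holds on a single track-line, once the speeds of the robots may differ by a factor $1+\varepsilon$. As a by-product, we obtain the same lower bounds for covering points by given axis-parallel rectangles.

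*Keywords:* Moving-target TSP; Vehicle routing problem; Partially ordered set; Hardness of approximation; Geometric set cover

## 1. Introduction

Consider jobs that appear at prescribed places and instants, and vehicles that must be on the spot to process them. If the vehicles are identical, the jobs served by one vehicle form a chain of a single partial order, and optimal schedules can be found by network flow. If the jobs themselves move, we arrive at the moving-target TSP [13] and the kinetic TSP [12]. A recurring special case is the conveyor belt, on which all targets have the same velocity [3]. For the kinetic TSP this case is much easier than the general one: it has a PTAS, while the general problem is NP-hard to approximate within any polynomial factor [12].

Asahiro et al. [1] introduced the *ball collecting problems* (BCPs), in which the vehicles are confined to tracks. We are given $n$ balls in the plane, each moving with a constant velocity. Each robot starts at the origin at time 0, and moves with bounded speed on a *track-line* through the origin. It collects a ball by being at the same place at the same time. The track-lines are either given or chosen as part of the schedule. There are three problems:

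(i) decide whether $k$ robots can collect all balls;

(ii) maximize the number of balls collected by $k$ robots;

(iii) minimize the number of robots that collect all balls.

In (iii) we let any number of robots use each track-line.

All three problems are polynomial when the robots share one track-line [1]; see [10] for a weighted version. With several track-lines, (i) is NP-complete for $k\ge3$, and (ii) and (iii) are NP-hard [1]. The design of approximation algorithms for the hard cases was left as a task in [1].

A single robot can be scheduled optimally, so the general methods for covering problems give the ratios $1-1/e$ for (ii) and $1+\ln n$ for (iii). One may expect the geometry to allow more. Each robot collects a chain of a two-dimensional order, and on a belt each ball is described by only two numbers. We show that the geometry gives no improvement for (ii), and at most a factor $(\log n)^{o(1)}$ for (iii). Table 1 lists the results.

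**Table 1.** Approximation ratios.

| Track-lines | Robots | Problem | Achievable | Not achievable |
|---|---|---|---|---|
| single | identical | (ii), (iii) | exact [1] | – |
| single | speeds in $[1,1+\varepsilon]$ | (ii) | $1-1/e$ | $1-1/e+\varepsilon$ † |
| multiple, given or chosen | identical | (ii) | $1-1/e$ | $1-1/e+\varepsilon$ † |
| multiple, given or chosen | identical | (iii) | $1+\ln n$ | any constant †; $(\log n)^{1-\varepsilon}$ ‡ |

† Unless P = NP. ‡ Unless NP has randomized quasi-polynomial time algorithms. Here $\varepsilon>0$ is any constant and $k$ is part of the input. All lower bounds hold when the balls have one common velocity.

The reductions in [1] use balls with different velocities. With such balls, problem (iii) is also related to piercing lines by points, for which constant factors were recently ruled out [18]. On a belt all trajectories are parallel, and that connection gives nothing.

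Our reduction passes through a system of *boxes*. An item has digits $x_1,\dots,x_L$ and $y_1,\dots,y_L$, and its box in layer $j$ is determined by $x_1,\dots,x_j$ and $y_j,\dots,y_L$. Only layer $j$ sees both $x_j$ and $y_j$. We hide a vertex of a hard hypergraph in this pair, and prove that the other layers cannot exploit the halves that they see. We then place the items on a belt so that a robot on *any* track-line is worth only a fixed number of boxes.

The boxes are axis-parallel rectangles, so the lower bounds also apply to covering points by rectangles. For that problem, the strongest hardness result that we know of is APX-hardness [4]; see [2] for the maximization version.

Several ingredients come from earlier work. Rectangles defined by digits give the $\varepsilon$-net lower bound of Pach and Tardos [16], and similar layered views occur in the PCP of Dinur et al. [7]. Hiding a symbol in a two-argument function is the lifting technique of communication complexity (e.g., [11]). Our layer-by-layer replacement is in the spirit of the transference arguments of Conlon and Gowers [6]. The hard hypergraphs come from [7,8].

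Section 2 describes the orders on a belt and the algorithms. Section 3 proves the hardness of covering by boxes. Section 4 treats a single track-line with different speeds, and Section 5 treats identical robots on several track-lines. Section 6 concludes the paper.

## 2. BCPs on a conveyor belt

### 2.1. The order of a track-line

In a *belt instance*, every ball has velocity $(-1,0)$ and every robot has maximum speed 1. We identify a ball with its initial position $(a,b)$, where $b\ne0$. Balls may coincide. For two balls, $\Delta$ denotes a coordinate of the second minus that of the first.

The horizontal track-line meets no ball. Every other track-line has a direction $(\mu,1)$, and the ball $(a,b)$ crosses it at the point $b(\mu,1)$ at time $a-\mu b$. Hence one ball can be caught after another if and only if

$$\sqrt{1+\mu^2}\,|\Delta b|\le \Delta a-\mu\,\Delta b .$$

Put $\gamma=\mu+\sqrt{1+\mu^2}$, and denote the track-line by $\ell(\gamma)$. The parameter $\gamma$ ranges over all positive reals, and $\mu=(\gamma-1/\gamma)/2$. Since $\mu-\sqrt{1+\mu^2}=-1/\gamma$, we obtain the following lemma.

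**Lemma 1.** *A robot on $\ell(\gamma)$ can catch one ball after another if and only if*

$$\Delta a-\gamma\,\Delta b\ge0\quad\text{and}\quad \gamma\,\Delta a+\Delta b\ge0 .$$

*These inequalities imply $\Delta a\ge0$. The start of the robot acts as a ball $(0,0)$.*

### 2.2. Algorithms

The upper bounds are standard, and hold for arbitrary velocities. Following [1], we assume that no ball moves along a track-line.

**Theorem 1.** *Problem (ii) can be approximated within $1-1/e$ in polynomial time, both for identical robots with chosen track-lines and for robots with individually given track-lines and speeds. Problem (iii) for identical robots can be approximated within $1+\ln n$.*

**Proof.** An optimal schedule for one robot can be computed in polynomial time, for a given or a chosen track-line [1, Theorems 4 and 9]. We can therefore repeatedly add a robot that collects the most remaining balls. The usual analyses of the greedy algorithm [14,15] settle (iii), and (ii) with chosen track-lines.

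For individually given robots we use LP rounding, as in [9]. The schedules of robot $j$ are the paths from the start node of an acyclic graph on the balls [1, Section 2.1.1]. Send one unit of flow from the start node of each graph, and let $z_{ij}$ be the flow of robot $j$ through ball $i$. Maximize $\sum_i\min\{1,\sum_j z_{ij}\}$, decompose the flows into paths, and choose one path for each robot independently. Ball $i$ is collected with probability

$$1-\prod_j(1-z_{ij})\ge(1-1/e)\min\Big\{1,\sum_jz_{ij}\Big\}.$$

The method of conditional expectations makes this deterministic. □

## 3. Covering problems with boxes

We write $[q]=\{0,\dots,q-1\}$, and often use the inequality

$$e^{-(1+\lambda)\beta}\ge e^{-\beta}-\lambda/e\qquad(\beta,\lambda\ge0).\tag{1}$$

### 3.1. Words, colorings and boxes

Let $C$ be a set of *colors*, and let $W$ be a multiset of *words* in $C^L$. A set of colors *meets* a word if it contains one of its letters. A *selection* is a tuple $U=(U_1,\dots,U_L)$ of subsets of $C$, and its size is $\|U\|=\sum_j|U_j|$. It *misses* a word $w$ if $w_j\notin U_j$ for all $j$. Let $\operatorname{miss}(U)$ be the fraction of the words that it misses.

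A coloring $h:[q]^2\to C$ is *balanced* if every row and every column contains each color exactly $q/|C|$ times. A *product* is a set $X\times Y\subseteq[q]^2$. A balanced coloring is *$(K,\delta)$-fair* if

$$\big|\Pr[p\in F\mid h(p)=c]-\Pr[p\in F]\big|\le\delta$$

for every color $c$ and every union $F$ of at most $K$ products, where $p$ is uniform in $[q]^2$.

**Lemma 2.** *(a) For constants $K,\delta$ and prime $|C|$, a $(K,\delta)$-fair coloring with $q=|C|^{O(1)}$ can be constructed in time polynomial in $|C|$.*

*(b) For any $C$, $K$ and $\delta\le1$, in time polynomial in $q=O(K|C|^3/\delta^2)$ we can sample a balanced coloring that is $(K,\delta)$-fair with probability at least $2/3$.*

The proof is given in Appendix A.1.

A *box system* consists of $W$, a balanced coloring $h$, and an integer $\kappa$ with $1\le\kappa\le|C|$. Its *items* are the triples $(w,x,y)$ with $w\in W$, $x,y\in[q]^L$ and

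$$h(x_j,y_j)=w_j\qquad(j=1,\dots,L).$$

Every word gives the same number of items. A *box of layer $j$* is a tuple $(x_1,\dots,x_j;\,y_j,\dots,y_L)$, and it covers the items that have these digits. Its color is $h(x_j,y_j)$.

Each layer has $q^{L+1}$ boxes. For a set $\mathcal B$ of boxes, put $\operatorname{cost}(\mathcal B)=|\mathcal B|/q^{L+1}$, and let $\operatorname{miss}(\mathcal B)$ be the fraction of uncovered items.

We call the system *positive* if some set of $\kappa$ colors meets every word. In this case the boxes with these colors cover all items, and their cost is

$$\chi=L\kappa/|C| .$$

### 3.2. From boxes back to selections

We show that boxes are hardly more powerful than selections. To do so, we remove the constraints $h(x_j,y_j)=w_j$ one at a time.

For $0\le j\le L$, a *stage-$j$ item* is a triple $(w,x,y)$ in which $h(x_i,y_i)=w_i$ is required only for $i>j$. A *stage-$j$ solution* consists of

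- a set $\mathcal G_i$ of pairs (box of layer $i$, color) for each $i\le j$, and
- a set $\mathcal B_i$ of boxes of layer $i$ for each $i>j$.

A layer $i\le j$ covers an item if the pair formed by its box and $w_i$ is in $\mathcal G_i$. A layer $i>j$ covers it if its box is in $\mathcal B_i$. The cost of the solution is

$$\sum_{i\le j}\frac{|\mathcal G_i|}{|C|\,q^{L+1}}+\sum_{i>j}\frac{|\mathcal B_i|}{q^{L+1}} .$$

Stage 0 is the box system. At stage $L$, the pair $(x,y)$ is unrelated to $w$. It defines a selection $U^{x,y}$, whose $i$th set consists of the colors paired in $\mathcal G_i$ with the layer-$i$ box of $(x,y)$. The cost and the uncovered fraction at stage $L$ are then the averages

$$\mathbb E_{x,y}\,\|U^{x,y}\|/|C|\quad\text{and}\quad\mathbb E_{x,y}\operatorname{miss}(U^{x,y}).\tag{2}$$

We pass from stage $j-1$ to stage $j$ by replacing $\mathcal B_j$ with a set $\mathcal G_j$. Write a box of layer $j$ as $(\xi,p)$, where

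$$\xi=(x_1,\dots,x_{j-1};\,y_{j+1},\dots,y_L),\qquad p=(x_j,y_j).$$

Fix $\xi$ and a color $c$. A *completion* $\omega$ consists of a word $w\in W$ with $w_j=c$, digits $y_1,\dots,y_{j-1}$, and digits $x_{j+1},\dots,x_L$ such that $h(x_i,y_i)=w_i$ for all $i>j$. Together, $\xi$, $\omega$ and $p$ determine a triple $(w,x,y)$.

Let $Q_\omega$ be the set of those $p$ for which no layer other than $j$ covers this triple. The layers before $j$ do not see $x_j$, and the layers after $j$ do not see $y_j$. Therefore *$Q_\omega$ is a product*. Both lemmas below rest on this observation.

We say that $W$ has *width* at most $K$ if, for all $j$ and $c$, the words with $w_j=c$ form a union of at most $K$ sets $P\times\{c\}\times S$, where $P\subseteq C^{j-1}$ and $S\subseteq C^{L-j}$.

**Lemma 3.** *Suppose that $W$ has width at most $K$ and $h$ is $(K,\delta)$-fair. If $\mathcal B$ covers all items, then some selection $U$ misses no word and satisfies $\|U\|/|C|\le\operatorname{cost}(\mathcal B)+L\delta$.*

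**Proof.** Suppose that our stage-$(j-1)$ solution covers all stage-$(j-1)$ items. Let $F_{\xi,c}=\bigcup_\omega Q_\omega$, and put

$$\mathcal G_j=\{((\xi,p),c): p\in F_{\xi,c}\}.$$

By definition, the new solution covers all stage-$j$ items.

Consider the completions whose word lies in one set $P\times\{c\}\times S$. The prefix and $y_1,\dots,y_{j-1}$ can be chosen independently of the suffix and $x_{j+1},\dots,x_L$. The first choice restricts only $y_j$, and the second restricts only $x_j$. So the union of their sets $Q_\omega$ is a product, and $F_{\xi,c}$ is a union of at most $K$ products.

If $p\in F_{\xi,c}$ and $h(p)=c$, then some stage-$(j-1)$ item can be covered only by the box $(\xi,p)$. Hence $(\xi,p)\in\mathcal B_j$. Averaging over uniform $\xi$ and $c$, we get

$$\frac{|\mathcal G_j|}{|C|\,q^{L+1}}=\mathbb E_{\xi,c}\Pr[p\in F_{\xi,c}]\le\mathbb E_{\xi,c}\Pr[p\in F_{\xi,c}\mid h(p)=c]+\delta\le\frac{|\mathcal B_j|}{q^{L+1}}+\delta .$$

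After $L$ steps no selection $U^{x,y}$ misses a word. By (2), one of them has the required size. □

The next lemma handles partial covers.

**Lemma 4.** *Suppose that $\Pr_{w\in W}[w_j=c]\le B/|C|$ for all $j$ and $c$, and that $h$ is $(2^M,\delta)$-fair for a positive integer $M$. Then for every $\mathcal B$ and every $\Lambda\ge0$,*

$$\operatorname{cost}(\mathcal B)+\Lambda\operatorname{miss}(\mathcal B)\ \ge\ \min_U\Big(\frac{\|U\|}{|C|}+\Lambda\operatorname{miss}(U)\Big)-L\Big(\delta+\frac{\Lambda B}{\sqrt M}\Big).$$

**Proof.** By (2), it suffices to show that one step increases $\operatorname{cost}+\Lambda\operatorname{miss}$ by at most $\delta+\Lambda B/\sqrt M$.

At any stage, a uniform item is generated by choosing $w$ uniformly and then choosing the pairs $(x_i,y_i)$ independently. A constrained pair is uniform in $h^{-1}(w_i)$, and an unconstrained pair is uniform in $[q]^2$. Since $h$ is balanced, $\xi$ is uniform and independent of $w$.

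Given $\xi$ and $w_j=c$, the completion $\omega$ is independent of $p$, and it has the same distribution at stages $j-1$ and $j$. Put

$$f(p)=\Pr_\omega[p\in Q_\omega],\qquad \rho=\Lambda|C|\Pr[w_j=c]\le\Lambda B,\qquad\varphi=\min\{1,\rho f\}.$$

If $c$ never occurs in position $j$, take $f=0$.

Let $I(p)=1$ if $(\xi,p)\in\mathcal B_j$, and $I(p)=0$ otherwise. At stage $j-1$, the cost of layer $j$ plus $\Lambda$ times the uncovered fraction equals

$$\mathbb E_{\xi,c}\,\mathbb E\big[I+\rho f(1-I)\ \big|\ h(p)=c\big]\ \ge\ \mathbb E_{\xi,c}\,\mathbb E[\varphi\mid h(p)=c].$$

Let $\mathcal G_j$ consist of the pairs $((\xi,p),c)$ with $\rho f(p)>1$. Then the corresponding quantity at stage $j$ is exactly $\mathbb E_{\xi,c}\,\mathbb E[\varphi]$. The costs of the other layers do not change.

It remains to compare the two means of $\varphi$, for fixed $\xi$ and $c$. Sample $M$ independent completions, and let $\tilde f(p)$ be the fraction of their products that contain $p$. For each $p$, the expected value of $|\tilde f(p)-f(p)|$ is at most $1/(2\sqrt M)$. So we can fix a sample with

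$$\mathbb E\,|\tilde f-f|+\mathbb E\big[\,|\tilde f-f|\ \big|\ h(p)=c\big]\le1/\sqrt M .$$

Group the values of $x_j$ according to which of the $M$ first factors contain them. This shows that every level set of $\tilde\varphi=\min\{1,\rho\tilde f\}$ is a union of at most $2^M$ products. Since $\tilde\varphi=\int_0^1\mathbf 1[\tilde\varphi>\theta]\,d\theta$, fairness shows that its two means differ by at most $\delta$. Finally $|\tilde\varphi-\varphi|\le\rho|\tilde f-f|$, so the two means of $\varphi$ differ by at most $\delta+\Lambda B/\sqrt M$. □

### 3.3. Hard box systems

We need two families of hard words. The first is Feige's construction for maximum coverage [8], spread over $L$ positions. Its proof is in Appendix A.2.

**Lemma 5.** *For every $\varepsilon\in(0,1)$ there are constants $L$ and $B$ for which the following problem is NP-hard. The input is a multiset $W$ of words in $C^L$ and an integer $\kappa$, where $|C|$ is prime, $\kappa\le|C|\le B\kappa$, and $\Pr[w_j=c]\le B/|C|$ for all $j,c$. The task is to distinguish between two cases:*

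- *some set of $\kappa$ colors meets every word;*
- *for all $\beta\ge0$, every selection of size $\beta L\kappa$ has $\operatorname{miss}(U)\ge e^{-\beta}-\varepsilon$.*

The second family has a gap almost as large as $L$, and it has small width. Let $H=(V,E)$ be an $r$-uniform hypergraph with $\nu$ vertices and vertex cover number $\operatorname{vc}(H)$.

We define *patterns of depth $t$*, which are strings of length $(2r)^t$ over $V^t\cup\{*\}$. The only pattern of depth 0 has one letter, the empty tuple. A pattern of depth $t\ge1$ consists of $2r$ segments of equal length, and is formed as follows.

1. Choose an edge $e$ and an injection $\pi$ from $e$ to the segments.
2. For each $v\in e$, fill the segment $\pi(v)$ with any pattern of depth $t-1$, and prepend $v$ to each of its letters other than $*$.
3. Fill the remaining segments with $*$.

Let $C\supseteq V^t$ have $(r\nu)^t$ colors. Let $W_t$ be the set of words obtained from the patterns of depth $t$ by replacing each $*$ with an arbitrary color.

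**Lemma 6.** *(a) Some set of $\operatorname{vc}(H)^t$ colors meets every word of $W_t$.*

*(b) Every selection that misses no word of $W_t$ has size at least $(r\cdot\operatorname{vc}(H))^t$.*

*(c) The width of $W_t$ is at most $(2|E|(2r)^r)^t$.*

**Proof.** (a) If $A$ is a vertex cover, then $A^t$ meets every pattern, by induction on $t$.

(b) If some $U_j$ equals $C$, the bound holds. Otherwise each $*$ can be replaced by an unselected color, so the selection must contain a letter of every pattern in its own position. We prove the bound for such selections by induction on $t$. The case $t=0$ is clear.

Call a vertex $v$ *closed* in a segment if the selected colors there that begin with $v$ hit every pattern of depth $t-1$ with $v$ prepended. By induction, this takes at least $(r\cdot\operatorname{vc}(H))^{t-1}$ selected colors. These are counted separately for different pairs of a vertex and a segment.

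Suppose that each vertex of some edge is not closed in at least $r$ segments. Then we can assign distinct such segments to its $r$ vertices and build a pattern that is missed. Hence the vertices closed in more than $r$ segments form a vertex cover, and the bound follows.

(c) Fix a position $j$. Record the pairs $(e,\pi)$ used in the nested segments containing $j$, from the outside in, until we reach $j$ or a segment filled with $*$. There are at most $(2|E|(2r)^r)^t$ records. Given a record, the remaining segments are filled independently. Each of them either lies on one side of $j$ or is filled letter by letter. Thus the words with this record and with $w_j=c$ form a set $P\times\{c\}\times S$. □

**Theorem 2.** *Let $\varepsilon\in(0,1)$. There are two reductions from SAT to box systems. Both map every satisfiable formula to a positive system, and they treat unsatisfiable formulas as follows.*

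*(a) The first is deterministic, runs in polynomial time, and has constant $L$. For all $\beta\ge0$, every set of boxes of cost $\beta\chi$ misses at least a fraction $e^{-\beta}-\varepsilon$ of the items.*

*(b) The second is randomized and runs in quasi-polynomial time. Its words are distinct, and $q^L$ is quasi-polynomial. With probability at least $2/3$, every cover of all items costs more than $2(6L\log q)^{1-\varepsilon}\chi$.*

**Proof.** (a) Take $W$ from Lemma 5. Take a $(2^M,\delta)$-fair coloring from Lemma 2(a), with $M=\lceil(LB/\varepsilon)^2\rceil$ and $\delta=\varepsilon/B$.

Let $\mathcal B$ have cost $\beta\chi$, and put $\Lambda=\chi e^\beta$. In the second case of Lemma 5, the minimum in Lemma 4 is at least

$$\min_{\beta'\ge0}\big(\beta'\chi+\Lambda(e^{-\beta'}-\varepsilon)\big)=(\beta+1)\chi-\Lambda\varepsilon .$$

Since $\Lambda\ge\chi\ge L/B$, Lemma 4 gives

$$\operatorname{miss}(\mathcal B)\ge e^{-\beta}-\varepsilon-B\delta-LB/\sqrt M\ge e^{-\beta}-3\varepsilon .$$

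It remains to rescale $\varepsilon$.

(b) Dinur et al. [7] proved that, for every fixed $r\ge3$, vertex cover in $r$-uniform hypergraphs has an NP-hard gap arbitrarily close to $r-1$. In particular, given $H$ and $\kappa_0\le\nu$, it is NP-hard to distinguish $\operatorname{vc}(H)\le\kappa_0$ from $\operatorname{vc}(H)\ge(r-2)\kappa_0$.

Put $\lambda=\varepsilon/4$, and fix $r$ with $(r-2)/2\ge(2r)^{1-\lambda}$. Let $t$ be minimal with $L=(2r)^t\ge(\log\nu)^{1/\lambda}$. Use the words $W_t$ and $\kappa=\kappa_0^t$. Take the coloring of Lemma 2(b), with $K$ from Lemma 6(c) and $\delta=1/(2L|C|)$. Then $\log q=O(t\log\nu)$. Hence $q^L$ is quasi-polynomial, and $6L\log q\le L^{1+2\lambda}$ for large $\nu$.

If $\operatorname{vc}(H)\le\kappa_0$, the system is positive by Lemma 6(a). In the other case, suppose that the coloring is fair. By Lemmas 3 and 6(b), every cover costs at least

$$\frac{(r(r-2)\kappa_0)^t}{2|C|}=\frac12\Big(\frac{r-2}2\Big)^t\chi\ge\frac12L^{1-\lambda}\chi .$$

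For large $\nu$ this exceeds $2L^{1-2\lambda}\chi\ge2(6L\log q)^{1-\varepsilon}\chi$. □

We can read $x_1\dots x_L$ and $y_L\dots y_1$ as base-$q$ expansions of the two coordinates of a cell in a square grid. Put one point in that cell for each item. Every box then becomes an axis-parallel rectangle. In case (b) there are at most $q^{6L}$ points and rectangles, so we obtain the following by-product.

**Corollary 1.** *Consider points and axis-parallel rectangles in the plane, $n$ in total, and let $\varepsilon>0$. It is NP-hard to approximate the maximum number of points covered by $k$ of the rectangles within $1-1/e+\varepsilon$. It is NP-hard to approximate a minimum cover within any constant. A minimum cover cannot be approximated within $(\log n)^{1-\varepsilon}$ in polynomial time, unless NP has randomized quasi-polynomial time algorithms.*

## 4. BCPs with a single track-line and different speeds

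### 4.1. Placing the items

We now turn boxes into chains. For $s>0$, an *$s$-chain* is a set of points $(T,D)$ that can be listed so that both $T$ and $D+sT$ are nondecreasing. Think of $T$ as time and $D$ as height. An $s$-chain may climb freely, but it descends at rate at most $s$. We repeat the items many times so that free climbing gains almost nothing.

Fix a box system and $\varepsilon\in(0,1)$. Put

$$R=\lceil2q/\varepsilon\rceil,\qquad g=32qR,\qquad\Theta=q^Lg^{3L}.$$

For each item and each $z=(z_0,z_1,\dots,z_L)\in[q^L]\times[R]^L$, create a point $(T,D)$. Here $T$ is $z_0g^{3L}$ plus the integer whose base-$g$ digits are, from the most significant,

$$x_1,z_1,\ x_2,z_2,\ \dots,\ x_L,z_L,\ y_1,\dots,y_L ,$$

and $D=\sum_{i=1}^Ly_i\Theta^i$. Thus $0\le T<\Theta$, and $T$ determines $D$.

The *$j$-prefix* of a point is $(z_0,x_1,z_1,\dots,z_{j-1},x_j)$. Let $\tau_j=g^{3L-2j+1}$ be the weight of the digit $x_j$, and put

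$$s_j=2q\,\Theta^j/\tau_j .$$

Note that $g\le\tau_j\le\Theta$ and $1\le s_1<\dots<s_L\le\Theta^L$. All digits other than $z_0$ are less than $R$, which gives the following estimates for two points.

- **(E1)** If their $j$-prefixes agree, then $|\Delta T|<\tau_j/(32q)$. Otherwise $|\Delta T|\ge\tau_j/2$.
- **(E2)** If $i$ is the largest index with $\Delta y_i\neq0$, then $\Theta^i/2<|\Delta D|<q\Theta^i$, and $\Delta D$ has the sign of $\Delta y_i$.

**Lemma 7.** *Let $1\le j\le L$.*

*(a) Fix $y_{j+1},\dots,y_L$ and a map $\psi:[q]\to[q]$. The points with these digits and with $y_j=\psi(x_j)$ form an $s_j$-chain.*

*(b) Let $\Gamma$ be an $s$-chain with $s\le4s_j$. For uniformly random $z$, the items whose point with index $z$ belongs to $\Gamma$ lie in at most $(1+\varepsilon)q^j$ boxes of layer $j$ on average.*

**Proof.** (a) Take two of the points with $\Delta T\ge1$. If their $j$-prefixes differ, then $s_j\Delta T\ge q\Theta^j>|\Delta D|$. Otherwise they have the same $y_j$, and $|\Delta D|<q\Theta^{j-1}\le s_j$. In both cases $\Delta D+s_j\Delta T\ge0$.

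(b) List $\Gamma$ in chain order, and write $Y=(y_L,\dots,y_{j+1})$. For any two of its points,

$$s\,\Delta T<8q\,\Theta^{j+1}/\tau_j\le\Theta^{j+1}/2 .$$

By (E2), $Y$ is lexicographically nondecreasing along the list. For two points with the same $j$-prefix, (E1) gives $s\,\Delta T<\Theta^j/4$. Hence $y_j$ is nondecreasing as long as the $j$-prefix and $Y$ stay fixed.

There are $N=q^{L+j}R^{j-1}$ possible $j$-prefixes, and fewer than $N$ possible values of $Y$. So the list splits into at most $2N$ runs on which both are constant, and $y_j$ changes at most $q-1$ times within each run. The pair ($j$-prefix, $z_j$) is nondecreasing and has $NR$ possible values. Consequently, the tuple

$$(j\text{-prefix},\ z_j,\ Y,\ y_j)$$

takes at most $NR+2Nq\le(1+\varepsilon)NR$ values on $\Gamma$.

Each value determines one box of layer $j$, and it is relevant only to a fraction $1/(q^LR^j)$ of the indices $z$. The average number of boxes is therefore at most $(1+\varepsilon)NR/(q^LR^j)=(1+\varepsilon)q^j$. □

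Suppose that the system is positive, and fix $\kappa$ colors that meet every word. Every row of $h$ has exactly $\kappa q/|C|$ entries with these colors. Let $\psi_i(x)$ be the column of the $i$th such entry in row $x$. Apply Lemma 7(a) to every $j$, every $(y_{j+1},\dots,y_L)$ and every $\psi_i$. We obtain the following lemma.

**Lemma 8.** *If the system is positive, all points can be covered by using $m_j=\kappa q^{L-j+1}/|C|$ $s_j$-chains for each $j=1,\dots,L$.*

In the rest of the paper we put

$$\eta=\Theta^{-L-1},\qquad\gamma_j=\eta s_j .$$

Then $0\le\eta D<1$ and $\eta\le\gamma_1<\dots<\gamma_L\le1/\Theta$.

### 4.2. Robots with nearly equal speeds

Identical robots on one track-line can be scheduled optimally [1]. The next theorem shows that this breaks down under an arbitrarily small change of the speeds. We call the given set of robots the *fleet*.

**Theorem 3.** *Let $\varepsilon>0$. Consider balls with a common velocity, and a fleet on one given track-line whose maximum speeds lie in $[1,1+\varepsilon]$.*

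*(a) It is NP-hard to distinguish the case in which the fleet can collect all balls from the case in which, for every $m$, $m$ copies of the fleet must miss at least a fraction $e^{-m}-\varepsilon$ of them. In particular, problem (ii) is NP-hard to approximate within $1-1/e+\varepsilon$.*

*(b) The least number of copies of the fleet that can collect all balls cannot be approximated within $(\log n)^{1-\varepsilon}$ in polynomial time, unless NP has randomized quasi-polynomial time algorithms.*

**Proof.** We may assume $\varepsilon<1$. The track-line is horizontal, and all balls have velocity $(0,-1)$. The ball of a point $(T,D)$ crosses the track-line at position $T-\eta D$ at time $1+T+\eta D$. Every ball can thus be reached from the start.

For each $j$, the fleet has $m_j$ robots of speed

$$v_j=\frac{1+\gamma_j}{1-\gamma_j}\le1+\frac3\Theta\le1+\varepsilon .$$

Such a robot can catch one ball after another if and only if $|\Delta T-\eta\Delta D|\le v_j(\Delta T+\eta\Delta D)$. This is equivalent to

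$$\Delta D+s_j\Delta T\ge0\quad\text{and}\quad\Delta T+\gamma_j\eta\,\Delta D\ge0 .$$

The second condition just says $\Delta T\ge0$, because $T$ is an integer that determines $D$, and $|\gamma_j\eta\,\Delta D|<1$. So the robot collects exactly the $s_j$-chains. By Lemma 8, the fleet collects all balls if the system is positive.

Conversely, take any schedule for $m$ copies of the fleet. For each $z$, Lemma 7(b) gives a set $\mathcal B_z$ of boxes that covers the items collected with index $z$. Its average cost is at most

$$m\sum_j\frac{(1+\varepsilon)m_jq^j}{q^{L+1}}=(1+\varepsilon)m\chi .$$

For (a), use Theorem 2(a). If the formula is unsatisfiable, Jensen's inequality and (1) show that the missed fraction is at least $e^{-(1+\varepsilon)m}-\varepsilon\ge e^{-m}-2\varepsilon$. We then rescale $\varepsilon$.

For (b), use Theorem 2(b). For large inputs $R\le q^2$, so $n\le q^{2L}q^LR^L\le q^{6L}$. If all balls are collected, some $\mathcal B_z$ is a cover of cost at most $2m\chi$. For an unsatisfiable formula this forces $m>(\log n)^{1-\varepsilon}$, with probability at least $2/3$. □

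## 5. BCPs with given or arbitrary multiple track-lines

We return to identical robots on a belt. By Lemma 1, the inequality $\gamma\Delta a+\Delta b\ge0$ becomes weaker as $\gamma$ grows, so large $\gamma$ imitates a fast robot. We use the other inequality to compensate. We make many copies of the point set of Section 4, and place them so that small $\gamma$ lets a robot visit many copies.

### 5.1. Placing the copies

Put $S=10(\Theta+qL)/\eta$ and $S_i=S^{L+1-i}$. For each $u=(u_1,\dots,u_L)\in[q]^L$ and each point $(T,D)$, create the ball

$$a=a_0+T+2\sum_{i=1}^L\gamma_iu_iS_i,\qquad b=1+\eta D+\sum_{i=1}^Lu_iS_i .$$

Here $a_0$ is the least integer that is at least every $b$. By Lemma 1, every ball can be reached from the start on each $\ell(\gamma_j)$. All coordinates are rational numbers with $O(L^3\log R)$ bits.

We call two balls *compatible on $\ell(\gamma)$* if one of them can be caught after the other on that track-line.

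**Lemma 9.** *(a) Take balls in two different copies, and let $i$ be the first index at which the copies differ. The balls are compatible on $\ell(\gamma)$ if $\gamma\le\gamma_i$, and incompatible if $\gamma\ge4\gamma_i$.*

*(b) Within one copy, the balls collected on $\ell(\gamma)$ by one robot form a $(\gamma/\eta)$-chain. Conversely, the balls of an $s_j$-chain are pairwise compatible on $\ell(\gamma_j)$.*

**Proof.** (a) Order the balls so that $\Delta u_i\ge1$. The terms other than the $i$th contribute at most

$$(\Theta+qL)S_i/S=\eta S_i/10\le\gamma_iS_i/10$$

in absolute value to each of $\Delta a$ and $\Delta b$. Hence $\Delta a$ and $\Delta b$ are positive, and $\gamma_i<\Delta a/\Delta b<3\gamma_i$. The claim follows from Lemma 1.

(b) Within one copy, $\Delta a=\Delta T$ and $\Delta b=\eta\Delta D$. Lemma 1 gives $\Delta T\ge0$ and $\Delta D+(\gamma/\eta)\Delta T\ge0$, which proves the first claim. For the converse, only $\Delta a-\gamma_j\Delta b\ge0$ remains to be checked. It holds because distinct points in chain order have $\Delta a\ge1$ and $|\gamma_j\Delta b|<1$. □

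Put $k=\chi q^L$. The next lemma says that $k$ robots are worth boxes of cost about $\chi$, whichever track-lines they use.

**Lemma 10.** *(a) If the system is positive, all balls can be collected by $k$ robots, with $k/L$ of them on each of $\ell(\gamma_1),\dots,\ell(\gamma_L)$.*

*(b) Take any schedule of $m$ robots on arbitrary track-lines. For each pair $(u,z)$ there is a set $\mathcal B_{u,z}$ of boxes that covers the items collected with index $(u,z)$, and the average cost of these sets is at most $(1+\varepsilon)(m/k)\chi$.*

**Proof.** (a) For each $j$, each of the $m_j$ chains of Lemma 8, and each $(u_1,\dots,u_{j-1})$, put one robot on $\ell(\gamma_j)$. It collects this chain in all copies that begin with $(u_1,\dots,u_{j-1})$. Two such copies first differ at an index $i\ge j$, so these balls are pairwise compatible by Lemma 9. The number of robots on $\ell(\gamma_j)$ is $m_jq^{j-1}=k/L$.

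(b) Consider a robot on $\ell(\gamma)$. Let $j$ be the least index with $\gamma\le4\gamma_j$, and put $j=L+1$ if there is none. By Lemma 9(a), all copies in which the robot collects a ball agree in $u_1,\dots,u_{j-1}$. So there are at most $q^{L-j+1}$ such copies.

If $j\le L$, then in each of these copies the robot collects an $s$-chain with $s\le4s_j$. By Lemma 7(b), it accounts for at most $(1+\varepsilon)q^j$ boxes in that copy, on average over $z$. If $j=L+1$, it visits at most one copy, and there we take all $q^{L+1}$ boxes of one layer.

In both cases the total over all $q^L$ copies is at most $(1+\varepsilon)q^{L+1}$. Thus one robot contributes an average cost of at most $(1+\varepsilon)/q^L=(1+\varepsilon)\chi/k$. □

### 5.2. The inapproximability results

**Theorem 4.** *For every $\varepsilon>0$ there is a constant $L$ for which the following problem is NP-hard. The input is a belt instance with $k$ robots assigned to $L$ track-lines. The task is to distinguish between two cases:*

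- *these $k$ robots can collect all balls;*
- *for every $m$, any $m$ robots on any track-lines through the origin miss at least a fraction $e^{-m/k}-\varepsilon$ of the balls.*

**Proof.** Apply the construction to the system of Theorem 2(a). Since $L$ is constant, this takes polynomial time. A satisfiable formula gives the first case by Lemma 10(a).

For an unsatisfiable formula, Lemma 10(b), Jensen's inequality and (1) show that the missed fraction is at least

$$\mathbb E_{u,z}\operatorname{miss}(\mathcal B_{u,z})\ge e^{-(1+\varepsilon)m/k}-\varepsilon\ge e^{-m/k}-2\varepsilon .$$

We then rescale $\varepsilon$. □

In the second case, $k$ robots collect at most a fraction $1-1/e+\varepsilon$ of the balls, and collecting all balls takes at least $k\ln(1/\varepsilon)$ robots. The first case uses only the given track-lines, while the second allows all track-lines. This gives the following corollary.

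**Corollary 2.** *For belt instances, with given or with chosen track-lines, it is NP-hard to approximate problem (ii) within $1-1/e+\varepsilon$ for any $\varepsilon>0$, and to approximate problem (iii) within any constant.*

**Theorem 5.** *Let $\varepsilon>0$. For belt instances, with given or with chosen track-lines, problem (iii) cannot be approximated within $(\log n)^{1-\varepsilon}$ in polynomial time, unless NP has randomized quasi-polynomial time algorithms.*

**Proof.** We may assume $\varepsilon<1$. Apply the construction to the system of Theorem 2(b). For large inputs $R\le q^2$, so the number of balls satisfies

$$n\le q^{2L}\cdot q^LR^L\cdot q^L\le q^{6L},$$

which is quasi-polynomial.

If the formula is satisfiable, $k$ robots on the track-lines $\ell(\gamma_j)$ suffice. Suppose that it is unsatisfiable, and that $m$ robots collect all balls. By Lemma 10(b), some cover by boxes costs at most $2(m/k)\chi$. With probability at least $2/3$, Theorem 2(b) forces $m>(\log n)^{1-\varepsilon}k$ for every such schedule. An approximation algorithm with the stated ratio would therefore decide SAT in randomized quasi-polynomial time. □

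## 6. Conclusion and discussions

We have determined the approximation threshold of problem (ii), assuming P ≠ NP. It is $1-1/e$ for identical robots on several track-lines, even on a conveyor belt. It is also $1-1/e$ on a single track-line when the speeds of the robots are nearly but not exactly equal.

For problem (iii) we have not found the exact threshold. Our lower bound differs from $1+\ln n$ by a factor $(\log n)^{\varepsilon}$, and it needs an assumption stronger than P ≠ NP. Closing this gap is the main open question. Our belt instances also use many robots, and track-lines that are almost parallel to the belt. The best ratios for a fixed small number of robots, or for track-lines separated by a fixed angle, are not determined here.

## Appendix A

### A.1. The proof of Lemma 2

Identify $C$ with the integers modulo $|C|$. It suffices to find $h_0:[q_0]^2\to C$ such that

$$\big|\,|C|\Pr[p\in F,\ h_0(p)=c]-\Pr[p\in F]\,\big|\le\delta\tag{3}$$

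for every color $c$ and every union $F$ of at most $K$ products. Indeed, put $q=q_0|C|$ and

$$h\big((x',x''),(y',y'')\big)=h_0(x',y')+x''+y''\qquad(x'',y''\in C).$$

This coloring is always balanced. Fixing $x''$ and $y''$ turns a union of $K$ products into another such union, so averaging (3) over $x''$ and $y''$ shows that $h$ is fair.

(a) Let $h_0$ be the inner product on $C^d$, so that $q_0=|C|^d$. We use its well-known discrepancy bound [5]. For each nontrivial additive character $\phi$ of $C$, the matrix $(\phi(h_0(x,y)))_{x,y}$ has orthogonal rows. Hence $|\mathbb E[\mathbf 1_Q\,\phi(h_0)]|\le|C|^{-d/2}$ for every product $Q$.

Fourier expansion now bounds the left side of (3) by $|C|^{1-d/2}$ for one product. A union of $K$ products is a disjoint union of at most $2^K$ products. So a sufficiently large constant $d$ gives (3).

(b) Choose the entries of $h_0$ independently and uniformly, with $q_0=\lceil2K|C|^2/\delta^2\rceil$. By Hoeffding's inequality, (3) fails for fixed $F$ and $c$ with probability at most

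$$2\exp(-2\delta^2q_0^2/|C|^2)\le2e^{-4Kq_0}.$$

There are at most $|C|\,4^{Kq_0}$ choices of $F$ and $c$. Thus the total failure probability is less than $1/3$. □

### A.2. The proof of Lemma 5

We use the following consequence of the PCP theorem and parallel repetition [17]; see [7, Theorem 3.1]. For every $\delta>0$ there are constant-size alphabets $\Sigma,\Sigma'$ for which the following problem is NP-hard. We are given a biregular bipartite graph with sides $A,A'$, and a map $\pi_{ab}:\Sigma\to\Sigma'$ for each edge $ab$. A labeling satisfies $ab$ if $\pi_{ab}$ maps the label of $a$ to the label of $b$. We must distinguish the case in which all edges can be satisfied from the case in which at most a fraction $\delta$ can be satisfied.

Put $\lambda=\varepsilon^2/5$ and $p=\lceil1/\lambda\rceil$. Choose $M$ with $(1-1/p)^M\le\lambda$, and put $\delta=\lambda/(pM)^2$.

*The hypergraph.* Let $V=A\times\Sigma$ and $\kappa=|A|$. Choose uniformly and independently a vertex $b\in A'$, neighbors $a_1,\dots,a_p$ of $b$, and a map $f:\Sigma'\to\{1,\dots,p\}$. Form the hyperedge

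$$e=\{(a_i,\sigma): 1\le i\le p,\ f(\pi_{a_ib}(\sigma))=i\}.$$

It has at most $r=p|\Sigma|$ vertices. A labeling that satisfies all edges gives $\kappa$ vertices that meet every hyperedge.

Now assume the second case. Let $X\subseteq V$, put $X_a=\{\sigma:(a,\sigma)\in X\}$, and let $N=\sum_i|X_{a_i}|$. By biregularity, $\mathbb EN=p|X|/\kappa$.

Label each $a$ by a random member of $X_a$. Label each $b$ by the image of a random member of $X_{a'}$, for a random neighbor $a'$. Empty sets give arbitrary labels. This labeling shows that, with probability at most $\delta M^2$, the sets $X_{a_1}$ and $X_{a_2}$ both have size at most $M$ and have intersecting images. Hence the probability that $N\le M$ and some two of the $p$ images intersect is at most $\lambda$.

If the images are pairwise disjoint, then $e\cap X=\emptyset$ with probability at least $(1-1/p)^N$ over $f$. Using Jensen's inequality, the bound $(1-1/p)^p\ge e^{-1-1/(p-1)}$ and (1), we get

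$$\Pr[e\cap X=\emptyset]\ge\mathbb E(1-1/p)^N-2\lambda\ge e^{-|X|/\kappa}-3\lambda .\tag{4}$$

*The words.* Put $L=r+\lceil r/\lambda\rceil$. Let $C\supseteq V$ have prime size, with $|C|\ge L\kappa/\lambda$ and $|C|=O(\kappa)$. To form a random word, choose $e$, place its vertices in distinct uniformly random positions, and fill the other positions with independent uniform colors.

This distribution is uniform on a multiset $W$ of polynomial size. It satisfies $\Pr[w_j=c]\le1/|C|+p/\kappa$, so a constant $B$ as in the lemma exists. In the first case, $\kappa$ colors meet every word.

In the second case, let $\|U\|=\beta L\kappa$. For $v\in V$, put

$$\theta_v=\min\Big\{1,\ \frac{|\{j:v\in U_j\}|}{L-r}\Big\}.$$

Place the vertices of $e$ one at a time. Whatever the earlier positions are, $v$ lands in a position where it is selected with probability at most $\theta_v$. So all of them avoid the selection with probability at least $\prod_{v\in e}(1-\theta_v)$.

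This product is the probability that $e$ is disjoint from a random set $X$ containing each $v$ independently with probability $\theta_v$. We have $\mathbb E|X|\le(1+\lambda)\beta\kappa$. By (4), Jensen's inequality and (1), the average of the product over $e$ is at least $e^{-\beta}-4\lambda$.

Some filler color is selected with probability at most $\|U\|/|C|\le\beta\lambda$. Thus

$$\operatorname{miss}(U)\ge e^{-\beta}-(4+\beta)\lambda .$$

This proves the claim for $\beta\le1/\varepsilon$. For larger $\beta$ the claim is trivial, since $e^{-\beta}\le\varepsilon$. □
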